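\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LCC}{\mathcal{L}^{\mu}_{CC}}
\newcommand{\LK}{\mathcal{L}^{\mu}_{K}}
\newcommand{\Kmu}{\mathbf{K}^{\mu}}
\newcommand{\df}{\mathbf{df}}
\newcommand{\may}{\mathrm{may}}
\newcommand{\must}{\mathrm{must}}
\newcommand{\tr}[1]{\lVert #1\rVert}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{A Short Proof of Soundness and Completeness for a Corrected Axiom System of Covariant-Contravariant Refinement Modal $\mu$-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariant-contravariant refinement modal $\mu$-calculus (CCRML$^{\mu}$) extends the modal $\mu$-calculus by quantifiers over the refinements of a model. Xing gave an axiom system for it and stated that the system is sound, complete and decidable. As printed, the system is unsound. We restrict the laws commuting quantifiers with fixed points to disjunctive formulas, restrict the fixed-point axiom and rule to letters that do not occur under a quantifier, and take replacement of equivalents as a rule. For this corrected system we give a short proof of all three properties, for the whole original language and its original semantics. From the literature we use only completeness, decidability and the disjunctive normal form of the ordinary $\mu$-calculus. The modal and fixed-point reduction laws all follow from one explicit model, verified by induction on a formula.
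\end{abstract}

\section{Introduction}

A refinement quantifier asks whether a specification has an implementation with a given property. Bozzelli, van Ditmarsch, French, Hales and Pinchinat~\cite{BDFHP} axiomatized such quantifiers over modal logic and over the single-agent $\mu$-calculus. Covariant-contravariant refinement (CC-refinement)~\cite{FFP} lets an implementation add transitions for some actions and drop transitions for others. Its modal logic was axiomatized in~\cite{XZZ}. Xing~\cite{Xing} added fixed points, and the main theorem of that paper is that the resulting system CCRML$^{\mu}$ is sound, complete and decidable.

The main difficulty is to show that the quantifier $\exists$ commutes with the fixed points of disjunctive formulas:
\[
\exists\nu q.\varphi\leftrightarrow\nu q.\exists\varphi,
\qquad
\exists\mu q.\varphi\leftrightarrow\mu q.\exists\varphi\quad(\mu q.\varphi\text{ satisfiable}).
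\]
Developing the method of~\cite{BDFHP}, the proof in~\cite{Xing} unravels models, makes refinement relations injective, and finds replaceable subtrees by means of minimal tableau markings. It then takes a limit of grafted trees for $\nu$, and uses a separate transfinite construction for $\mu$. The modal laws are imported from~\cite{XZZ}.

We replace these steps by one statement, Proposition~\ref{prop:main}. Add to the given model a state $*$ that every pointed model refines. Then the states having a refinement that satisfies a disjunctive formula can be computed by recursion on the formula. The modal laws are read off from this recursion. Both fixed-point laws follow from the single identity~\eqref{eq:star}, which also explains why only $\mu$ needs a satisfiability condition.

Several ingredients are known. The state $*$, with its may and must transitions, is taken from Aceto et al.~\cite[Definition~6]{AFFIP}. Proposition~\ref{prop:main} is a version of the agreement between thorough and compositional checking of disjunctive formulas, due to Nejati, Gheorghiu and Chechik~\cite{NGC}; see also~\cite{GH}. At the state $*$ it is essentially the satisfiability test of Janin and Walukiewicz~\cite{JW}. Building a witness from states paired with parts of a disjunctive formula is familiar from bisimulation quantifiers~\cite{DH,DL}, and ranks for least fixed points are used in~\cite{SE}. We prove the proposition from scratch. Our witness stores the current values of the fixed-point letters in its states, so it can be verified by structural induction, without tableaux, automata or parity conditions. The passage from the reduction laws to completeness follows~\cite{BDFHP,Xing}.

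The theorem cannot be proved literally as printed, because the table in~\cite{Xing} has invalid instances. We add two side conditions and the replacement rule used in the completeness proof of~\cite{Xing}, and we justify each change by an example. The language and semantics are unchanged. In particular, our theorems cover bound letters under quantifiers, nested and unguarded fixed points, and infinite models.

Section~\ref{sec:logic} fixes the logic. Section~\ref{sec:axioms} states the corrected system and proves the three theorems. Section~\ref{sec:discussion} contains closing remarks.

\section{CC-refinement modal $\mu$-calculus}\label{sec:logic}

Fix a finite set $A$ of actions and a countably infinite set $Atom$ of letters. A model $M=\langle S^M,R^M,V^M\rangle$ has a non-empty set $S^M$ of states, a relation $R^M_b$ on $S^M$ for each $b\in A$, and a valuation $V^M:Atom\to 2^{S^M}$. We write $R^M_b(u)$ for the set of $b$-successors of $u$, and $M[q\mapsto T]$ for $M$ with the value of $q$ changed to $T$.

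\begin{definition}[CC-refinement]
Let $A_1,A_2\subseteq A$ be disjoint. A relation $\mathcal Z\subseteq S^M\times S^N$ is an \emph{$(A_1,A_2)$-refinement} if $u\mathcal Zv$ implies:
\begin{description}
\item[(atoms)] $u$ and $v$ satisfy the same letters;
\item[(forth)] if $b\notin A_2$ and $u'\in R^M_b(u)$, then $u'\mathcal Zv'$ for some $v'\in R^N_b(v)$;
\item[(back)] if $b\notin A_1$ and $v'\in R^N_b(v)$, then $u'\mathcal Zv'$ for some $u'\in R^M_b(u)$.
\end{description}
We write $M,u\succeq_{(A_1,A_2)}N,v$ if such a relation contains $(u,v)$.
\end{definition}

The next fact is from~\cite{XZZ}; we include a proof.

\begin{proposition}\label{prop:comp}
If $A_1\cup A_1'$ and $A_2\cup A_2'$ are disjoint, then
\[
{\succeq_{(A_1,A_2)}}\circ{\succeq_{(A_1',A_2')}}\;=\;{\succeq_{(A_1\cup A_1',\,A_2\cup A_2')}}.
\]
\end{proposition}

\begin{proof}
For $\subseteq$, compose the two witnessing relations. For $\supseteq$, let $\mathcal Z\subseteq S^M\times S^N$ witness the right side. Add the pairs $(u,v)\in\mathcal Z$ as new states to the disjoint union of $M$ and $N$. Give $(u,v)$ the letters of $u$. Its $b$-successors are the pairs in $\mathcal Z\cap(R^M_b(u)\times R^N_b(v))$, together with $R^N_b(v)$ if $b\in A_1$, and with $R^M_b(u)$ if $b\in A_2'$.

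The pairs $(u,(u,v))$ and the identity on $S^M$ form an $(A_1,A_2)$-refinement from $M$ to this model. Indeed, (atoms) and (back) hold by construction. For (forth), a successor $u'$ of $u$ is matched by $u'$ itself if $b\in A_2'$, and otherwise by a pair $(u',v')$ given by (forth) for $\mathcal Z$. Symmetrically, the pairs $((u,v),v)$ and the identity on $S^N$ form an $(A_1',A_2')$-refinement from this model to $N$.
\end{proof}

\begin{definition}[Language $\LCC$~\cite{Xing}]
Formulas are given by
\[
\varphi::=r\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_b\varphi\mid\exists_{(A_1,A_2)}\varphi\mid\mu q.\varphi .
\]
Here $r,q\in Atom$, $b\in A$, and $A_1,A_2\subseteq A$ are non-empty and disjoint. In $\mu q.\varphi$, each free occurrence of $q$ in $\varphi$ must be positive, that is, under an even number of negations. The quantifier-free formulas form $\LK$.
\end{definition}

We use the usual Boolean abbreviations and $\Diamond_b$, and regard $\top,\bot$ as containing no letters. Substitution avoids capture. For a finite set $\Phi$ of formulas, put
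\begin{gather*}
\forall_{(A_1,A_2)}\varphi\triangleq\neg\exists_{(A_1,A_2)}\neg\varphi,\qquad
\nu q.\varphi\triangleq\neg\mu q.\neg\varphi[\neg q/q],\\
\textstyle\nabla_b\Phi\triangleq\Box_b\bigvee\Phi\wedge\bigwedge_{\varphi\in\Phi}\Diamond_b\varphi .
\end{gather*}
The symbol $\eta$ ranges over $\mu$ and $\nu$. For a monotone map $F$ on a power set, $\mu F$ and $\nu F$ are its least and greatest fixed points.

The truth set $\tr{\varphi}^M=\{u: M,u\models\varphi\}$ is defined by the usual Boolean and modal clauses and by
\begin{align*}
\tr{\exists_{(A_1,A_2)}\varphi}^M&=\{u: M,u\succeq_{(A_1,A_2)}N,v\text{ and }N,v\models\varphi\text{ for some }(N,v)\},\\
\tr{\mu q.\varphi}^M&=\textstyle\bigcap\{T\subseteq S^M:\tr{\varphi}^{M[q\mapsto T]}\subseteq T\}.
\end{align*}
Complementing the value of $q$ in both models preserves refinements. Hence, as usual, $\tr{\nu q.\varphi}^M=\bigcup\{T: T\subseteq\tr{\varphi}^{M[q\mapsto T]}\}$. We write $\models\varphi$ for validity, and $\varphi\equiv\psi$ for $\models\varphi\leftrightarrow\psi$.

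\section{Axiom system}\label{sec:axioms}

Let $\vdash$ denote derivability in Table~\ref{tab:axioms}. Kozen's system $\Kmu$ consists of \textbf{Prop}, \textbf{K}, \textbf{F1}, \textbf{MP}, \textbf{NK} and \textbf{F2}, restricted to $\LK$. Unless stated otherwise, $\exists$ and $\forall$ carry a subscript $(\{a_1\},\{a_2\})$, also written $(a_1,a_2)$, with arbitrary $a_1\neq a_2$.

\begin{table}[ht]
\caption{The system of~\cite{Xing}, with corrections (C1)--(C3)}\label{tab:axioms}
\rule{\textwidth}{0.5pt}
\small
Here $\beta\in\LK$ and $B\subseteq A$; the sets $\Gamma\subseteq\LK$ and $\Phi,\Phi_b\subseteq\LCC$ are finite.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{ll}
\textbf{Prop}&\text{propositional tautologies}\\
\textbf{K}&\Box_b(\varphi\to\psi)\to(\Box_b\varphi\to\Box_b\psi)\\
\textbf{CCR}&\forall(\varphi\to\psi)\to(\forall\varphi\to\forall\psi)\\
\textbf{CCRp1}&\forall r\leftrightarrow r\\
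\textbf{CCRp2}&\forall\neg r\leftrightarrow\neg r\\
\textbf{CCRD}&\exists_{(A_1,A_2)}\varphi\leftrightarrow\exists_{\theta_1}\cdots\exists_{\theta_n}\varphi\quad\text{if }\theta_1,\dots,\theta_n\text{ lists }A_1\times A_2\\
\textbf{CCRKco1}&\exists\nabla_{a_1}\Gamma\leftrightarrow\bot\quad\text{if }\vdash_{\Kmu}\beta\leftrightarrow\bot\text{ for some }\beta\in\Gamma\\
\textbf{CCRKco2}&\exists\nabla_{a_1}\Gamma\leftrightarrow\Box_{a_1}\bigvee_{\beta\in\Gamma}\exists\beta\quad\text{if }\nvdash_{\Kmu}\beta\leftrightarrow\bot\text{ for all }\beta\in\Gamma\\
\textbf{CCRKcontra}&\exists\nabla_{a_2}\Phi\leftrightarrow\bigwedge_{\varphi\in\Phi}\Diamond_{a_2}\exists\varphi\\
\textbf{CCRKbis}&\exists\nabla_b\Phi\leftrightarrow\nabla_b\{\exists\varphi:\varphi\in\Phi\}\quad\text{if }b\neq a_1,a_2\\
\textbf{CCRKconj}&\exists\bigwedge_{b\in B}\nabla_b\Phi_b\leftrightarrow\bigwedge_{b\in B}\exists\nabla_b\Phi_b\\
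\textbf{CCRin}&\exists\beta\leftrightarrow\bot\quad\text{if }\vdash_{\Kmu}\beta\leftrightarrow\bot\\
\textbf{CCR}^{\nu}&\exists\nu q.\beta\leftrightarrow\nu q.\exists\beta\quad\text{if (C1)}\\
\textbf{CCR}^{\mu}&\exists\mu q.\beta\leftrightarrow\mu q.\exists\beta\quad\text{if (C1) and }\nvdash_{\Kmu}\mu q.\beta\leftrightarrow\bot\\
\textbf{F1}&\varphi[\mu q.\varphi/q]\to\mu q.\varphi\quad\text{if (C2)}\\[4pt]
\textbf{MP}&\text{from }\varphi\to\psi\text{ and }\varphi\text{ infer }\psi\\
\textbf{NK},\ \textbf{NCCR}&\text{from }\varphi\text{ infer }\Box_b\varphi\text{, respectively }\forall\varphi\\
\textbf{F2}&\text{from }\varphi[\psi/q]\to\psi\text{ infer }\mu q.\varphi\to\psi\quad\text{if (C2)}\\
\textbf{RE}&\text{from }\varphi\leftrightarrow\psi\text{ infer }O\varphi\leftrightarrow O\psi\quad\text{(C3)}
\end{array}
\]
(C1) The formula $\eta q.\beta$ is disjunctive (Definition~\ref{def:df}).\\
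(C2) No free occurrence of $q$ in $\varphi$ lies under a refinement quantifier.\\
(C3) This rule is added. $O$ is $\exists_{(A_1,A_2)}$, $\mu q.$ or $\nu q.$, and $O\varphi$, $O\psi$ must be formulas.\\
\rule{\textwidth}{0.5pt}
\end{table}

None of the corrections can be omitted. In the following examples, which are not used later, $\Diamond$ means $\Diamond_{a_1}$. Recall that a refinement may add arbitrary $a_1$-successors.
\begin{description}
\item[(C1)] Let $\beta=\neg p\wedge(r\vee\Diamond(p\wedge q))$. For either $\eta$ we have $\eta q.\beta\equiv\neg p\wedge r$, whereas $\exists\beta\equiv\neg p$. So $\exists\eta q.\beta\not\equiv\eta q.\exists\beta$. Disjunctiveness is assumed in the two main lemmas of~\cite{Xing}, but is missing from the table there.
\item[(C2)] Let $\varphi=\Diamond\top\vee\exists q$. Then $\mu q.\varphi\equiv\Diamond\top$, while $\varphi[\mu q.\varphi/q]$ is valid. So unrestricted \textbf{F1} fails. For $\varphi=\exists\Diamond q$, both $\mu q.\varphi$ and $\varphi[\bot/q]\to\bot$ are valid. So unrestricted \textbf{F2} fails.
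\item[(C3)] Replacement is treated as a derived rule in~\cite{Xing}, and is applied there under binders. It does not follow from the rest of Table~\ref{tab:axioms}. To see this, replace by $\top$ each subformula $\mu q.(\chi\wedge\chi')$ whose body violates (C2). This operation respects all the other schemata and rules, but it turns the valid formula $\neg\mu q.(\exists q\wedge\exists q)$ into $\neg\top$.
\end{description}

\subsection{Technical preliminary}

We use the grammar of disjunctive formulas from~\cite{JW,BDFHP}, recording the letters that serve as fixed-point variables.

\begin{definition}[Disjunctive formulas]\label{def:df}
The sets $\df(X)$, for finite $X\subseteq Atom$, are generated as follows.
\begin{enumerate}
\item[(i)] Each $q\in X$ is in $\df(X)$.
\item[(ii)] If $\delta_1,\delta_2\in\df(X)$, then $\delta_1\vee\delta_2\in\df(X)$.
\item[(iii)] Let $\alpha$ be propositional with no letter from $X$, let $B\subseteq A$, and let each $\Phi_b\subseteq\df(X)$ be finite. Then the \emph{cover formula} $\alpha\wedge\bigwedge_{b\in B}\nabla_b\Phi_b$ is in $\df(X)$. For $B=\emptyset$ it is just $\alpha$.
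\item[(iv)] If $\varphi\in\df(X\cup\{q\})$, then $\eta q.\varphi\in\df(X)$.
\end{enumerate}
The members of $\df\triangleq\df(\emptyset)$ are called \emph{disjunctive}.
\end{definition}

Inductions on these formulas refer to a parse tree built by (i)--(iv). Note that $\eta q.\varphi\in\df$ implies $\varphi\in\df$: parse each free occurrence of $q$ by (iii) instead of (i).

Say that $\xi$ \emph{respects} $\psi$ if every letter with a positive free occurrence in $\xi$ has one in $\psi$, and likewise for negative occurrences. The following facts about the ordinary $\mu$-calculus are all that we import.

\begin{proposition}\label{prop:known}
Let $\beta\in\LK$.
\begin{enumerate}
\item[(1)] $\vdash_{\Kmu}\beta$ iff $\models\beta$~\cite{Kozen,Wal}, and this is decidable~\cite{SE}.
\item[(2)] One can compute $\delta\in\df$ such that $\delta\equiv\beta$ and $\delta$ respects $\beta$~\cite{JW}.
\end{enumerate}
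\end{proposition}

The last clause of (2) records a feature of the construction in~\cite{JW}: the literals in the propositional parts of $\delta$ are copied from tableau labels, so they occur in the negation normal form of $\beta$. By (1), a side condition $\vdash_{\Kmu}\beta\leftrightarrow\bot$ says that $\beta$ is unsatisfiable.

For the rest of this subsection fix disjoint $A_1,A_2\subseteq A$ and a model $M=\langle S,R,V\rangle$. Take a new element $*$, and put $S_*\triangleq S\cup\{*\}$ and $R_b(*)\triangleq\emptyset$. For $s\in S_*$ define
\begin{align*}
\must_b(s)&\triangleq\begin{cases}\emptyset&\text{if }b\in A_2,\\ R_b(s)&\text{otherwise,}\end{cases}\\
\may_b(s)&\triangleq\begin{cases}R_b(s)\cup\{*\}&\text{if }b\in A_1\text{ or }s=*,\\ R_b(s)&\text{otherwise.}\end{cases}
\end{align*}
Write $s\succeq N,v$ if $s=*$ or $M,s\succeq_{(A_1,A_2)}N,v$. A propositional formula is \emph{possible} at $s\in S$ if it is true there, and possible at $*$ if it is satisfiable.

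\begin{definition}\label{def:sem}
For $\delta\in\df(X)$ and $\rho:X\to2^{S_*}$, define $\sem{\delta}_\rho\subseteq S_*$ by
\[
\sem{q}_\rho=\rho(q),\qquad
\sem{\delta_1\vee\delta_2}_\rho=\sem{\delta_1}_\rho\cup\sem{\delta_2}_\rho,\qquad
\sem{\eta q.\varphi}_\rho=\eta\bigl(T\mapsto\sem{\varphi}_{\rho[q\mapsto T]}\bigr).
\]
For cover formulas, $s\in\sem{\alpha\wedge\bigwedge_{b\in B}\nabla_b\Phi_b}_\rho$ iff $\alpha$ is possible at $s$ and, for all $b\in B$,
\begin{enumerate}
\item[(a)] each $t\in\must_b(s)$ lies in $\sem{\psi}_\rho$ for some $\psi\in\Phi_b$;
\item[(b)] for each $\psi\in\Phi_b$, some $t\in\may_b(s)$ lies in $\sem{\psi}_\rho$.
\end{enumerate}
\end{definition}

Every clause is monotone in $\rho$, so the fixed points exist. We omit $\rho$ when $X=\emptyset$. For a model $N$ and $\sigma:X\to2^{S^N}$, let $\tr{\delta}^N_\sigma$ be the ordinary truth set of $\delta$ when the letters in $X$ are interpreted by $\sigma$.

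\begin{proposition}\label{prop:main}
Let $\delta_0\in\df$ and $s\in S_*$. Then $s\in\sem{\delta_0}$ iff there is a pointed model $(N,v)$ with $s\succeq N,v$ and $N,v\models\delta_0$. In other words,
\[
\sem{\delta_0}\cap S=\tr{\exists_{(A_1,A_2)}\delta_0}^M,
\qquad\text{and}\qquad
*\in\sem{\delta_0}\ \text{ iff }\ \delta_0\text{ is satisfiable}.
\]
\end{proposition}

\begin{proof}
$(\Leftarrow)$ Fix $N$. For $Y\subseteq S^N$ let $Y^{\uparrow}\triangleq\{s\in S_*: s\succeq N,v\text{ for some }v\in Y\}$, and let $\sigma^{\uparrow}(q)\triangleq\sigma(q)^{\uparrow}$. We show by induction on $\delta\in\df(X)$ that
\[
(\tr{\delta}^N_\sigma)^{\uparrow}\subseteq\sem{\delta}_{\sigma^{\uparrow}}\qquad\text{for all }\sigma:X\to2^{S^N}.
\]
Variables and disjunctions are immediate.

Let $\delta$ be a cover formula, $v\in\tr{\delta}^N_\sigma$ and $s\succeq N,v$. Then $\alpha$ is possible at $s$. By (forth), each $t\in\must_b(s)$ is refined by some $b$-successor of $v$. Each $b$-successor of $v$ refines some $t\in\may_b(s)$: take $t=*$ if it is available, and use (back) otherwise. The induction hypothesis now gives (a) and (b).

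Let $\delta=\eta q.\varphi$. Put $F(T)=\sem{\varphi}_{\sigma^{\uparrow}[q\mapsto T]}$ and $G(Y)=\tr{\varphi}^N_{\sigma[q\mapsto Y]}$. The induction hypothesis says that $G(Y)^{\uparrow}\subseteq F(Y^{\uparrow})$. Thus $(\nu G)^{\uparrow}\subseteq F((\nu G)^{\uparrow})$, whence $(\nu G)^{\uparrow}\subseteq\nu F$. Next, let $Y$ be the largest set with $Y^{\uparrow}\subseteq\mu F$; it exists because $\uparrow$ preserves unions. Then $G(Y)^{\uparrow}\subseteq F(\mu F)=\mu F$, so $G(Y)\subseteq Y$. Hence $\mu G\subseteq Y$ and $(\mu G)^{\uparrow}\subseteq\mu F$.

\medskip
$(\Rightarrow)$ Rename bound letters so that distinct binders of $\delta_0$ bind distinct letters. Let $\delta$ range over the nodes of the parse tree of $\delta_0$, and let $X_\delta$ be the set of letters bound strictly above $\delta$. Write $\delta_q$ for the node $\eta q.\varphi$ that binds $q$, and $\rho|q$ for the restriction of $\rho$ to $X_{\delta_q}$. A \emph{position} is a triple $(s,\delta,\rho)$ with $s\in S_*$ and $\rho:X_\delta\to2^{S_*}$. It is \emph{good} if $s\in\sem{\delta}_\rho$.

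Given a node $\eta q.\varphi$ and $\rho$, put $F(T)=\sem{\varphi}_{\rho[q\mapsto T]}$. For each $s\in\eta F$ we choose $T_s\subseteq\eta F$ with $s\in F(T_s)$. If $\eta=\nu$, take $T_s=\nu F$. If $\eta=\mu$, let $T_s$ consist of the elements of smaller rank than $s$. Here the \emph{rank} of $s$ is the least ordinal $\kappa$ such that $s$ lies in the approximant $F^\kappa=F(\bigcup_{\lambda<\kappa}F^\lambda)$.

Each good position whose node is not a cover formula has exactly one move:
\begin{align*}
(s,q,\rho)&\leadsto(s,\delta_q,\rho|q),\\
(s,\delta_1\vee\delta_2,\rho)&\leadsto(s,\delta_i,\rho)\quad\text{for the least $i$ with }s\in\sem{\delta_i}_\rho,\\
(s,\eta q.\varphi,\rho)&\leadsto(s,\varphi,\rho[q\mapsto T_s]).
\end{align*}
Other positions have no move. For any position, let $h(s,\delta,\rho)$ be the good cover position reached from it in zero or more moves, if there is one. Otherwise let $h(s,\delta,\rho)=s$. A move does not change the value of $h$.

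\smallskip
\emph{The model.} The states of $N$ are the elements of $S_*$ and the good cover positions. Define $\pi:S^N\to S_*$ by $\pi(s)=s$ and $\pi(s,\delta,\rho)=s$, so that $\pi(h(s,\delta,\rho))=s$. A state $v$ with $\pi(v)\in S$ gets the letters of $\pi(v)$. A good cover position over $*$ gets an assignment satisfying its $\alpha$, and $*$ itself gets any assignment. For $v=(s,\alpha\wedge\bigwedge_{b\in B}\nabla_b\Phi_b,\rho)$ and $b\in B$, put
\[
R^N_b(v)\triangleq\{h(t,\psi,\rho):\psi\in\Phi_b,\ t\in\may_b(s)\cap\sem{\psi}_\rho\}.
\]
In all other cases put $R^N_b(v)\triangleq R_b(\pi(v))$. By (a), and since $\must_b(s)\subseteq R_b(s)\subseteq\may_b(s)$, we always have
\[
\must_b(\pi(v))\subseteq\pi[R^N_b(v)]\subseteq\may_b(\pi(v)).
\]
These inclusions give (forth) and (back) for the relation $\{(\pi(v),v):\pi(v)\in S\}$. Hence $s\succeq N,h(s,\delta,\rho)$ for every position. The case $\delta=\delta_0$ of the following claim therefore finishes the proof.

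\smallskip
\textbf{Claim.} Put $\hat\rho(q)\triangleq\{h(t,\delta_q,\rho|q):t\in\rho(q)\}$ for $q\in X_\delta$. If $(s,\delta,\rho)$ is good, then $h(s,\delta,\rho)\in\tr{\delta}^N_{\hat\rho}$.

\smallskip
We use induction on $\delta$, for all $s$ and $\rho$. For a variable $q$ we have $s\in\rho(q)$, so $h(s,q,\rho)=h(s,\delta_q,\rho|q)\in\hat\rho(q)$. For a disjunction, apply the induction hypothesis to the chosen disjunct.

For a cover formula, $h(s,\delta,\rho)$ is the position itself, and it satisfies $\alpha$. Let $b\in B$. Each $b$-successor $h(t,\psi,\rho)$ lies in $\tr{\psi}^N_{\hat\rho}$ by the induction hypothesis. By (b), every $\psi\in\Phi_b$ contributes such a successor. So $\nabla_b\Phi_b$ holds.

For $\delta=\eta q.\varphi$, let $F$ and $T_s$ be as above, and put $g(t)=h(t,\delta,\rho)$ and $G(Y)=\tr{\varphi}^N_{\hat\rho[q\mapsto Y]}$. By definition, $\widehat{\rho[q\mapsto T]}=\hat\rho[q\mapsto g[T]]$. So the induction hypothesis gives
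\[
g(s)=h(s,\varphi,\rho[q\mapsto T_s])\in G(g[T_s])\qquad\text{for all }s\in\eta F.
\]
If $\eta=\nu$, this says that $g[\nu F]\subseteq G(g[\nu F])$, so $g[\nu F]\subseteq\nu G$. If $\eta=\mu$, we may assume $g[T_s]\subseteq\mu G$ by induction on the rank of $s$, and then $g(s)\in G(\mu G)=\mu G$.
\end{proof}

\subsection{Soundness}\label{subsec:sound}

\begin{lemma}\label{lem:modal}
An instance of any of the five \textbf{CCRK} schemata is valid, provided that each member of its sets $\Gamma,\Phi,\Phi_b$ is equivalent to an $\LK$-formula.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:known}(2) we may take the members to be disjunctive. By Proposition~\ref{prop:main}, $\exists\bigwedge_{b\in B}\nabla_b\Phi_b$ holds at $s\in S$ iff (a) and (b) of Definition~\ref{def:sem} hold for each $b\in B$. This gives \textbf{CCRKconj}.

Now apply the same proposition to the members of $\Phi_b$. Condition (a) is vacuous if $b=a_2$, and otherwise says that $\Box_b\bigvee_{\psi\in\Phi_b}\exists\psi$ holds at $s$. Condition (b) says that all $\psi\in\Phi_b$ are satisfiable if $b=a_1$, and otherwise that $\bigwedge_{\psi\in\Phi_b}\Diamond_b\exists\psi$ holds at $s$. These are the other four schemata.
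\end{proof}

\begin{lemma}\label{lem:fix}
Let $\eta q.\varphi\in\df$, and assume that this formula is satisfiable if $\eta=\mu$. Then $\exists_{(A_1,A_2)}\eta q.\varphi\equiv\eta q.\exists_{(A_1,A_2)}\varphi$.
\end{lemma}

\begin{proof}
If $\varphi$ is unsatisfiable, so are both sides. Assume that it is satisfiable, fix $M$, and put
\[
F(T)=\sem{\varphi}_{q\mapsto T}\quad(T\subseteq S_*),\qquad
H(T)=\tr{\exists_{(A_1,A_2)}\varphi}^{M[q\mapsto T]}\quad(T\subseteq S).
\]
Regard $\varphi$ as a member of $\df$, and evaluate it by Definition~\ref{def:sem} over the model $M[q\mapsto T]$. Each free $q$ is now a cover formula with value $T\cup\{*\}$, so the value of $\varphi$ is $F(T\cup\{*\})$. Proposition~\ref{prop:main} for this model gives
\begin{equation}\label{eq:star}
F(T\cup\{*\})=H(T)\cup\{*\}\qquad\text{for all }T\subseteq S.
\end{equation}
Thus $H$ is monotone, and the fixed points of $F$ that contain $*$ are exactly the sets $T\cup\{*\}$ with $H(T)=T$. In particular $\nu F=\nu H\cup\{*\}$. If $\mu q.\varphi$ is satisfiable, then $*\in\mu F$ by Proposition~\ref{prop:main}, and so $\mu F=\mu H\cup\{*\}$. In either case the same proposition gives $\tr{\exists_{(A_1,A_2)}\eta q.\varphi}^M=\eta F\cap S=\eta H$.
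\end{proof}

Write $\vdash_0$ for derivability when the parameters $\varphi,\psi,\Phi,\Phi_b$ of \textbf{F1}, \textbf{F2} and the \textbf{CCRK} schemata are required to be quantifier-free. This subsystem contains $\Kmu$. The next proof uses the syntactic reduction of Proposition~\ref{prop:reduce}, whose proof relies on no result of the present subsection.

\begin{theorem}[Soundness]\label{thm:sound}
For every $\psi\in\LCC$, if $\vdash\psi$ in the corrected system of Table~\ref{tab:axioms}, then $\models\psi$.
\end{theorem}

\begin{proof}
First consider $\vdash_0$. Proposition~\ref{prop:comp} gives \textbf{CCRD}, Lemma~\ref{lem:modal} gives the \textbf{CCRK} schemata, and Lemma~\ref{lem:fix} gives $\textbf{CCR}^{\nu}$ and $\textbf{CCR}^{\mu}$. The schemata \textbf{CCRp1} and \textbf{CCRp2} follow from (atoms) and reflexivity of refinement. The rule \textbf{RE} is sound because the truth sets of $O\varphi$ are determined by the truth sets of $\varphi$ in all models. The other schemata and rules belong to $\Kmu$ or are immediate from the semantics. So $\vdash_0$ is sound.

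By Proposition~\ref{prop:reduce}, every formula is therefore equivalent to an $\LK$-formula with no new free letters. Hence Lemma~\ref{lem:modal} covers all instances of the \textbf{CCRK} schemata. It also follows that the truth of a formula does not depend on letters that are not free in it, so bound letters may be renamed.

Finally, let $q$ be positive in $\varphi$ and assume (C2). Put $f(T)=\tr{\varphi}^{M[q\mapsto T]}$. The usual induction on $\varphi$ shows that $f$ is monotone and that $\tr{\varphi[\chi/q]}^M=f(\tr{\chi}^M)$ for all $\chi$. Quantified subformulas are base cases in this induction, since they do not depend on $q$. Now \textbf{F1} and \textbf{F2} hold because $\mu f$ is the least prefixed point of $f$.
\end{proof}

\subsection{Completeness}

We eliminate quantifiers from the inside out. Provable equivalents may be replaced in any context, by \textbf{RE} and ordinary modal reasoning.

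\begin{proposition}\label{prop:basic}
Let $\alpha$ be propositional. Then $\vdash_0$ proves
\[
\exists(\varphi\vee\psi)\leftrightarrow\exists\varphi\vee\exists\psi,\qquad
\exists(\alpha\wedge\varphi)\leftrightarrow\alpha\wedge\exists\varphi,\qquad
\exists\alpha\leftrightarrow\alpha .
\]
\end{proposition}

\begin{proof}
By \textbf{CCR} and \textbf{NCCR}, $\forall$ obeys the laws of a normal box, and \textbf{RE} gives $\exists\varphi\leftrightarrow\neg\forall\neg\varphi$. This yields the first equivalence. The implication $\alpha\to\forall\alpha$ holds for literals by \textbf{CCRp1} and \textbf{CCRp2}. It passes to finite conjunctions and disjunctions, and so holds for all propositional $\alpha$. Applied to $\alpha$ and $\neg\alpha$, it yields the second equivalence. Finally, $\forall\bot$ implies $\forall r\wedge\forall\neg r$ and hence $\bot$. So $\vdash_0\exists\top$, and the third equivalence follows from the second.
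\end{proof}

\begin{proposition}\label{prop:one}
Given $\delta\in\df$, one can compute $\xi\in\LK$ respecting $\delta$ such that $\vdash_0\exists\delta\leftrightarrow\xi$.
\end{proposition}

\begin{proof}
We use induction on the size of $\delta$. Proposition~\ref{prop:basic} handles propositional formulas and disjunctions. Together with \textbf{CCRKconj}, it turns $\exists(\alpha\wedge\bigwedge_{b\in B}\nabla_b\Phi_b)$ into $\alpha\wedge\bigwedge_{b\in B}\exists\nabla_b\Phi_b$. The other \textbf{CCRK} schemata turn each $\exists\nabla_b\Phi_b$ into $\bot$ or a positive modal combination of the formulas $\exists\psi$ with $\psi\in\Phi_b$. The induction hypothesis applies to these.

Let $\delta=\eta q.\varphi$. If $\delta$ is unsatisfiable, take $\xi=\bot$ by \textbf{CCRin}. Otherwise $\textbf{CCR}^{\eta}$ gives $\vdash_0\exists\delta\leftrightarrow\eta q.\exists\varphi$. Since $\varphi\in\df$, the induction hypothesis gives $\vdash_0\exists\varphi\leftrightarrow\xi'$ with $\xi'$ respecting $\varphi$. So $q$ is positive in $\xi'$, and by \textbf{RE} we can take $\xi=\eta q.\xi'$.

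All side conditions used are decidable by Proposition~\ref{prop:known}(1).
\end{proof}

\begin{proposition}\label{prop:reduce}
Given $\psi\in\LCC$, one can compute $\xi\in\LK$ respecting $\psi$ such that $\vdash_0\psi\leftrightarrow\xi$.
\end{proposition}

\begin{proof}
By \textbf{CCRD}, we may assume that all quantifiers have singleton subscripts. Take an innermost quantified subformula $\exists\beta$. By Proposition~\ref{prop:known}, $\beta$ is provably equivalent in $\Kmu$ to a disjunctive formula that respects it. By \textbf{RE} and Proposition~\ref{prop:one}, $\exists\beta$ is then provably equivalent to an $\LK$-formula that respects $\beta$. Replace $\exists\beta$ by this formula. No letter acquires a new polarity, so the enclosing fixed-point formulas remain well formed and the result respects $\psi$. It has one quantifier fewer, and we repeat.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
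For every $\psi\in\LCC$, if $\models\psi$, then $\vdash\psi$ in the corrected system of Table~\ref{tab:axioms}.
\end{theorem}

\begin{proof}
Take $\xi$ from Proposition~\ref{prop:reduce}. By Theorem~\ref{thm:sound}, $\xi$ is valid. So $\vdash_{\Kmu}\xi$ by Proposition~\ref{prop:known}(1), and hence $\vdash\psi$.
\end{proof}

\begin{theorem}[Decidability]
Validity of $\LCC$-formulas, equivalently derivability in the corrected system of Table~\ref{tab:axioms}, is decidable.
\end{theorem}

\begin{proof}
Compute $\xi$ as in Proposition~\ref{prop:reduce}. By Theorems~\ref{thm:sound} and~\ref{thm:complete}, $\vdash\psi$ iff $\models\psi$ iff $\models\xi$. Apply Proposition~\ref{prop:known}(1).
\end{proof}

\section{Discussion}\label{sec:discussion}

By Theorem~\ref{thm:complete}, every valid instance of a schema printed in~\cite{Xing} is still derivable, so the side conditions (C1) and (C2) lose no valid formula. The proof shows that the smaller system $\vdash_0$ is already complete.

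The results collected in Proposition~\ref{prop:known} do not mention refinement, and the proof in~\cite{Xing} relies on the same three theorems. They play no part in Proposition~\ref{prop:main} or Lemma~\ref{lem:fix}, which need only elementary facts about monotone maps.

Those two proofs also never use that $A_1$ and $A_2$ are non-empty. Thus Lemma~\ref{lem:fix}, with the same hypotheses, holds for the quantifiers $\exists_{(\emptyset,B)}$ of~\cite{BDFHP} and for the simulation quantifiers $\exists_{(B,\emptyset)}$, over any finite set of actions. Finally, the model $N$ in Proposition~\ref{prop:main} is finite whenever $M$ is. So a finite specification that has a refinement satisfying a given formula has a finite one.

\end{document}
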